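# The Sample Complexity of Weighted ω-Regular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak showed how to translate a weighted sum of $k$ ω-regular objectives faithfully into a scalar reward. Their construction is exponential in $k$. However, all objectives share one unknown Markov decision process (MDP), so one may still hope to learn from few samples. We show that this is impossible in general, and we determine the exponents. We assume a generative model, a known lower bound on the positive transition probabilities, weights that sum to one, and good-for-MDPs Büchi automata whose strongly connected components have at most $n$ states.

For equal weights and fixed $n\ge2$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal strategy can be learned from $n^{2(1-\varepsilon)k}$ samples, times a polynomial. No learner can lower the constant $2(1-\varepsilon)$, even for deterministic automata with $n+1$ states and MDPs of size polynomial in $k$. For fixed weights and a sufficiently large fixed bound on the other size parameters, the worst case is $\Theta(n^{2m})$ whenever $\varepsilon$ lies strictly between the total weights of the lightest $k-m$ and the lightest $k-m+1$ objectives. Both upper bounds are attained by discarding light objectives before solving an estimated model. We give an example in which keeping them leads to an almost complete loss of the heaviest objective.

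**Additional Key Words and Phrases:** Multi-objective reinforcement learning, ω-regular objectives, weighted preference, sample complexity, erasure codes

## 1 INTRODUCTION

In reinforcement learning (RL), an agent must find a good strategy for an environment whose transition probabilities it can only sample. When the requirements are ω-regular, they are usually compiled into rewards first. Hahn et al. [10] extended this approach to several objectives at once. They ask that a translation be *faithful*, so that maximising the reward solves the original problem, and *effective*, so that learning converges quickly. They prove faithfulness and give experimental evidence of effectiveness.

Their translation uses the product of all $k$ automata. The size of this product is not in itself a statistical obstacle. The automata are known, and one sample of the environment can be reused in every state of the product. For discounted rewards, the statistical cost of $k$ objectives is indeed only logarithmic in $k$ [16].

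**The Limits of Effective Translation.** *We ask how many samples are needed to optimise a weighted sum of ω-regular objectives, when the learner is free to use any reward translation, or none, and unlimited computation.*

### 1.1 How Objectives Interact

Objectives that are easy to learn separately can, together, make the best decision depend on a tiny bias.

*Example 1.1 (Long Bet).* An agent picks one of several coins, which then drives a $k$-bit counter up and down from its midpoint. The game ends when the counter overflows. The environment does not store the counter. Instead, the agent reports every carry and borrow, and it is not allowed to report an underflow. Objective $j$ demands that the game end and that no report about bit $j$ be false. A three-state automaton can check this.

A bias of order $2^{-k}$ changes the probability of an underflow by a constant, and finding a coin with such a bias takes about $4^k$ tosses. Yet the agent can escape an underflow by lying about one bit. With equal weights, a wrong choice of coin therefore costs at most $1/k$. ◀

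The example leaves open what happens at a fixed accuracy, where the learner may sacrifice a constant fraction of the objectives, chosen adaptively during the run. We show that, as far as the exponent is concerned, this freedom is worth no more than discarding the lightest objectives in advance.

### 1.2 Contributions

We work with a generative model and a known lower bound on the positive transition probabilities. Theorem 3.1 gives matching worst-case exponents for equal weights, for fixed weights, and for the geometric weights with which [10] encodes lexicographic preferences.

The lower bounds (Section 4) use a game that wears down the objectives one at a time, together with an erasure code that stores a counter in the surviving automata. The upper bounds (Section 5) rest on a perturbation lemma in which the $i$th heaviest objective contributes only the sensitivity of a product of $i$ automata. Section 6 shows that solving the estimated model for all objectives can need many more samples than solving it for the heavy ones.

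## 2 PRELIMINARIES

### 2.1 Markov Decision Processes: The Unknown

An MDP $\mathcal M=\langle S,s_0,A,T,\Sigma,L\rangle$ has finite sets $S$ of states and $A$ of actions, and an initial state $s_0$. Each enabled pair $(s,a)$ has a distribution $T(s,a)$ over successors and a letter $L(s,a)\in\Sigma$. Strategies may use randomisation and the entire history. A run produces an infinite word over $\Sigma$.

### 2.2 Büchi Automata: The Objectives

As in [10], the objectives are good-for-MDPs (GFM) Büchi automata $\mathcal A_1,\dots,\mathcal A_k$ with accepting transitions. An automaton is GFM if, in every MDP, resolving its nondeterminism on the fly does not lower the optimal probability of acceptance [9]. Deterministic automata are GFM. We assume that all automata are complete.

The *width* of an automaton is the size of its largest strongly connected component (SCC). Its *height* is the largest number of SCCs that a path visits.

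### 2.3 Weighted Values and Products

We order and normalise the weights so that $w_1\ge\dots\ge w_k>0$ and $\sum_iw_i=1$. The *tails* of $w$ are
$$\tau_m=w_m+\dots+w_k,\qquad \tau_{k+1}=0 .$$
The value of a strategy $\mu$ is $\sum_iw_i\Pr^\mu(\mathcal A_i\text{ accepts the word of the run})$. We write $\mathrm{opt}(\mathcal M)$ for its supremum, and call $\mu$ *$\varepsilon$-optimal* if its value is at least $\mathrm{opt}(\mathcal M)-\varepsilon$.

For $m\le k$, the product $\mathcal M^{[m]}$ runs $\mathcal M$ together with $\mathcal A_1,\dots,\mathcal A_m$. A product action consists of an action of $\mathcal M$ and a transition of each automaton on the corresponding letter. The payoff is the total weight of those automata that take accepting transitions infinitely often. A strategy on the product induces a strategy on $\mathcal M$ of at least the same value. We use the following result, which builds on [7].

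**Theorem 2.1** ([10, Corollary 4.5 and Theorem 4.7]). *The optimal value of $\mathcal M^{[m]}$ equals $\sup_\mu\sum_{i\le m}w_i\Pr^\mu(\mathcal A_i\text{ accepts})$, and it is attained by a finite-memory strategy.*

## 3 LEARNING WEIGHTED ω-REGULAR OBJECTIVES

### 3.1 Problem Definition

A *learning problem* specifies the automata, the weights, an accuracy $\varepsilon\in(0,1)$, a number $p>0$, and all parts of an MDP except its probabilities. Every positive transition probability is promised to be at least $p$.

A learner makes at most $N$ adaptive queries, each of which names a pair $(s,a)$ and returns a fresh sample of $T(s,a)$. It then outputs a strategy. The *sample complexity* of the problem is the least $N$ for which some learner outputs an $\varepsilon$-optimal strategy with probability at least $2/3$, for every admissible $T$.

Queries can simulate episodes. Lower bounds in this model therefore apply to every RL algorithm combined with any reward translation that does not depend on the unknown probabilities.

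We write $\mathcal N(n,w,\varepsilon,z)$ for the worst sample complexity among problems with weights $w$, accuracy $\varepsilon$, and automata of width at most $n$, in which $|S|$, $|A|$, $1/p$, and the heights of the automata are at most $z$.

### 3.2 Main Result

**Theorem 3.1.**

1. **Equal weights.** *Let $n\ge2$, $\varepsilon\in(0,1)$, and $w=(1/k,\dots,1/k)$. For $k\ge2/\varepsilon$,*
$$\mathcal N(n,w,\varepsilon,z)\le n^{2(1-\varepsilon)k}\cdot\mathrm{poly}(n,k,z).$$
*For every $\xi>0$ there is a $c=c(n,\varepsilon,\xi)$ such that, for all large $k$,*
$$\mathcal N(n,w,\varepsilon,k^c)\ge n^{2(1-\varepsilon-\xi)k}.$$

2. **Fixed weights.** *Fix $w$ and $\varepsilon$ with $\tau_{m+1}<\varepsilon<\tau_m$. For every sufficiently large fixed $z$, we have $\mathcal N(n,w,\varepsilon,z)=\Theta(n^{2m})$ as $n\to\infty$.*

3. **Geometric weights.** *Fix $n\ge2$, $f>1$, and a sufficiently large constant $C$. Let $w_i$ be proportional to $f^{-i}$, let $k\ge\log_f(1/\varepsilon)$, and let $z=C\log(1/\varepsilon)$. As $\varepsilon\to0$, the quantity $\mathcal N(n,w,\varepsilon,z)$ equals $\varepsilon^{-2\max(1,\log_fn)}$ up to factors polynomial in $\log(1/\varepsilon)$.*

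*All lower bounds hold for deterministic automata with at most $n+1$ states and $p=1/4$, even if the learner knows which transitions have positive probability. For width $n=1$, the sample complexity is polynomial in $k$, $z$, and $1/\varepsilon$.*

In particular, three-state automata already force exponentially many samples at every fixed accuracy $\varepsilon<1$. The proof is completed in Section 5.3.

## 4 FROM SMALL BIASES TO LARGE LOSSES

### 4.1 From a Counter to an MDP

**Definition 4.1 (Counter Game $\mathcal G_\theta$).** Fix integers $\ell\ge m\ge1$, $q\ge2$, and $r\ge0$, and a real *tilt* $\theta$. Put $K=q^m$. There are $\ell$ registers, each holding a symbol of $\Gamma=\{0,\dots,q-1,\bot\}$. Their contents are determined by the history and are not stored in the MDP. The game proceeds in rounds.

1. *Load.* For $j=1,\dots,\ell$, a fair coin decides whether register $j$ is *active*, unless the outcome is forced by the requirement that exactly $m$ registers be active. The active registers receive the base-$q$ digits of $\lfloor K/2\rfloor$, least significant first. The others receive $\bot$. Each assignment is emitted as a letter.

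2. *Toss.* A coin whose log-odds of heads are $\theta/(K+1)$ sets the *carry* to $c=+1$ on heads and to $c=-1$ on tails.

3. *Sweep.* For $j=1,\dots,\ell$, the agent makes a *statement* about register $j$, which is emitted together with $j$.
   - The statement *idle* is true if the register holds $\bot$. It leaves the carry unchanged.
   - The statement $(c,c')$, where $c$ is the current carry and $c'\in\{0,c\}$, sets the carry to $c'$. It is true if the register holds a digit $d$ for which $d+c-qc'$ is a digit. That digit then replaces $d$.

   After a false statement, the content of the register is undefined until the next load. The enabled actions enforce that exactly $m$ statements of the sweep are not *idle*, and that the last of these is not $(-1,-1)$. If the final carry is $0$, the game returns to the toss. If it is $+1$, the round ends.

4. *Stop.* After a round, $r$ fair coins are tossed. If all show heads (always, if $r=0$), the game *halts* and emits the letter *halt* forever. Otherwise, a new round begins.

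The MDP only has to remember positions, counts, and the carry. It thus has $O(\ell m+r)$ states and three actions, independently of $q$. If $\ell=m$, then $O(m+r)$ states suffice. Every set of $m$ registers is the active set with probability at least $2^{-\ell}$.

We supply each round with its own infinite sequence of tosses for Step 2. The round is *bad* if the $\pm1$ walk that these tosses define, started at $\lfloor K/2\rfloor$, hits $-1$ before $K$. Let $R(\theta)$ be the probability of this event. It is nonincreasing in $\theta$.

**Lemma 4.2.** *We have $1/3\le R(0)\le1/2$. For $\theta>0$, both $R(\theta)$ and $1-R(-\theta)$ are at most $e^{-\theta/3}$. For $0<\theta\le1$, we have $R(0)-R(\theta)\ge\theta/27$.*

*Proof.* Put $\alpha=(\lfloor K/2\rfloor+1)/(K+1)\in[1/2,2/3]$. By the gambler's ruin formula, $1-R(0)=\alpha$, and for $\theta\neq0$,
$$1-R(\theta)=F(\alpha),\qquad\text{where } F(x)=\frac{1-e^{-\theta x}}{1-e^{-\theta}} .$$
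For $\theta>0$, this gives $R(\theta)\le e^{-\theta\alpha}$ and $1-R(-\theta)\le e^{-\theta(1-\alpha)}$. For $0<\theta\le1$, we have $F(0)=0$, $F(1)=1$, and $F''\le-\theta/3$ on $[0,1]$. Hence $F(\alpha)-\alpha\ge\frac\theta6\alpha(1-\alpha)\ge\theta/27$. □

**Lemma 4.3.**

1. *Under any strategy, a bad round that ends contains a false statement about an active register.*
2. *There is a strategy, called honest, under which every round ends almost surely, and which makes false statements only in bad rounds and only about the last active register.*

*Proof.* (1) Suppose that all statements about active registers are true. None of them is *idle*, so they are exactly the $m$ non-idle statements of each sweep. The number in the active registers therefore follows the walk, and the round can end only when the walk reaches $K$. In a bad round, the walk first steps from $0$ to $-1$. The true statement about the last active register is then $(-1,-1)$, which is not enabled. This is a contradiction.

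(2) The agent keeps its own copy of the counter modulo $K$ and makes the statements that are true of this copy. When the required statement is the disabled $(-1,-1)$, it says $(-1,0)$ instead. All statements are true until the walk hits $-1$. Afterwards, the copy still agrees with every register but the last active one. Any $K$ consecutive heads end the round, so it ends almost surely. □

### 4.2 From False Statements to Sample Bounds

A *monitor* is a deterministic automaton with some *live* states and a rejecting sink. It starts in a live state, and it is *killed* when it enters the sink. Its accepting transitions are self-loops on *halt* at the live states. Letters for which we specify nothing leave its state unchanged. A monitor thus accepts exactly when the game halts while the monitor is live. A *trivial* monitor has one live state and is never killed.

The next two lemmas also apply, with the same proofs, to the variant of the game in Section 4.4.

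**Lemma 4.4 (Attrition).** *Consider at most $k$ monitors, and let $u>0$ and $\pi,\eta\in(0,1)$. Call a round full if it starts with at least $u$ of these monitors live. Suppose that in $\mathcal G_0$, under every strategy and conditionally on the past, each full round kills one of them or fails to end with probability at least $\pi$. Set*
$$r=\lceil\log_2(k/(\pi\eta))\rceil,\qquad\theta=3\ln(2^r/\eta).$$
*Then, in $\mathcal G_0$, every strategy halts with at least $u$ live monitors with probability at most $\eta$. In $\mathcal G_\theta$, the honest strategy halts almost surely and meets a bad round with probability at most $\eta$.*

*Proof.* On any run, at most $k$ full rounds kill a monitor or fail to end, because their initial numbers of live monitors are positive and strictly decreasing. The expected number of full rounds in $\mathcal G_0$ is therefore at most $k/\pi$. To halt with at least $u$ live monitors, the game must halt directly after a full round. This has probability at most $2^{-r}k/\pi\le\eta$.

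Under the honest strategy, the number of rounds is geometric with mean $2^r$. In $\mathcal G_\theta$, each round is bad with probability at most $e^{-\theta/3}=\eta2^{-r}$. □

The following is a standard testing argument for bandit problems; compare [12].

**Lemma 4.5.** *Let $\theta>0$ and $\eta\in(0,1)$, and suppose that $\mathrm{opt}(\mathcal G_\theta)-\mathrm{opt}(\mathcal G_0)\ge\varepsilon/(1-\eta)$. Consider the MDP whose first action, ignored by the monitors, selects one of $\lceil3/\eta\rceil$ copies of the game. With $p=1/4$, this learning problem has sample complexity at least $\lfloor(K/\theta)^2\rfloor$.*

*Proof.* We may assume $\theta\le K$. Then $\lambda=\theta/(K+1)\le1$, so all positive probabilities are at least $1/4$. Let $\mathcal M_0$ have tilt $0$ in all copies, and let $\mathcal M_j$ have tilt $\theta$ in copy $j$ only.

Let $E_j$ be the event that the learner's output selects copy $j$ with probability at least $\eta$. Every $\varepsilon$-optimal strategy for $\mathcal M_j$ does so, and hence $\Pr_{\mathcal M_j}(E_j)\ge2/3$. At most $1/\eta$ of these events hold at once, so $\Pr_{\mathcal M_0}(E_j)\le1/3$ for some $j$.

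The relative entropy between the answers of $\mathcal M_0$ and $\mathcal M_j$ to one query is at most $\ln\cosh(\lambda/2)\le\lambda^2/8$. The chain rule and Pinsker's inequality give $N\lambda^2/8\ge2/9$. Thus $N\ge\lambda^{-2}\ge(K/\theta)^2$. □

### 4.3 Arbitrary Weights

**Theorem 4.6.** *Let $w$ be any weight vector and $1\le m\le k$. There are learning problems with $p=1/4$ and deterministic automata of width at most $n$, height at most $2$, and at most $n+1$ states, with the following properties.*

1. *If $n\ge2$ and $\varepsilon\le w_m/54$, the MDP has $O(m)$ states and actions, and the sample complexity is at least $\lfloor(n^mw_m/(54\varepsilon))^2\rfloor$.*
2. *If $n\ge3$, $0<\eta<1/3$, and $\varepsilon\le(1-3\eta)\tau_m$, the MDP has $O((k^2+\log(1/\eta))/\eta)$ states and actions, and the sample complexity is at least $\lfloor(n-1)^{2m}/\theta^2\rfloor$, where $\theta=O(k+\log(1/\eta))$.*

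*Proof.* For $j\le\ell$, monitor $\mathcal A_j$ has live states $\Gamma$. It stores the content of register $j$ and is killed by a false statement about it. The live states form one SCC, through the load letters. The monitors with $j>\ell$ are trivial.

(1) Take $\ell=m$, $q=n$, and $r=0$. The symbol $\bot$ is never used, so we omit it and obtain width $n$. There is a single round. By Lemma 4.3, a bad round costs every strategy at least $w_m$. The honest strategy loses $w_m$ in a bad round and nothing otherwise. Hence
$$\mathrm{opt}(\mathcal G_\theta)=1-w_mR(\theta).$$
For $\theta=54\varepsilon/w_m\le1$, Lemma 4.2 gives $\mathrm{opt}(\mathcal G_\theta)-\mathrm{opt}(\mathcal G_0)\ge2\varepsilon$. Apply Lemma 4.5 with $\eta=1/2$.

(2) Take $\ell=k$ and $q=n-1$. Suppose that a round of $\mathcal G_0$ starts with at least $m$ live monitors. With probability at least $\pi=2^{-k}/3$, all active registers have live monitors and the round is bad. By Lemma 4.3, it then kills a monitor or fails to end. Choose $r$ and $\theta$ by Lemma 4.4, with $u=m$.

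Any $m-1$ monitors have total weight at most $1-\tau_m$, so $\mathrm{opt}(\mathcal G_0)\le1-(1-\eta)\tau_m$. The last active register always has index at least $m$. The honest strategy therefore never kills $\mathcal A_1,\dots,\mathcal A_{m-1}$, and $\mathrm{opt}(\mathcal G_\theta)\ge1-\eta\tau_m$. The difference is at least $(1-2\eta)\tau_m\ge\varepsilon/(1-\eta)$, and Lemma 4.5 applies. □

### 4.4 Equal Weights

The last construction spends one state of every monitor on $\bot$. For fixed $n$ this lowers the exponent, and for $n=2$ it leaves no room for a counter. We remove the loss by spreading each register over many monitors with an erasure code. The assignment of monitors to registers changes in every round, so the agent cannot concentrate its sacrifices on a few registers.

**Theorem 4.7.** *Let $n\ge2$, $\varepsilon\in(0,1)$, and $\xi>0$. For all large $k$, there is a learning problem with $k$ equally weighted deterministic automata of width at most $n$ and at most $n+1$ states, with $p=1/4$, and with an MDP of size polynomial in $k$, whose sample complexity is at least $n^{2(1-\varepsilon-\xi)k}$. The polynomial depends on $n$, $\varepsilon$, and $\xi$.*

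*Proof.* Fix $0<\eta<(1-\varepsilon)/6$ and put $\kappa=1-\varepsilon-4\eta$. Fix an integer $b$ so large that
$$g:=\lfloor(\kappa-2\eta)b\rfloor\ge2\qquad\text{and}\qquad\frac1{4\eta^2b}+n2^{-\eta b}\le\eta. \tag{1}$$
Take $\ell=\lfloor k/b\rfloor$, $m=\lceil(1-\eta)\ell\rceil$, and $q=n^g-1$, and identify $\Gamma$ with $\mathbb Z_n^g$. We arrange $b\ell$ monitors in an array indexed by $\{1,\dots,b\}\times\mathbb Z_\ell$, each with live states $\mathbb Z_n$. The remaining $k-b\ell$ monitors are trivial.

**Construction.** A *layout* consists of shifts $y_1,\dots,y_b\in\mathbb Z_\ell$ and a matrix $C\in\mathbb Z_n^{b\times g}$. There are $J=\ell^bn^{bg}$ layouts. At the start of a round, the MDP selects one by a balanced tree of fair coins, each with probability at least $1/(2J)$. It remembers the layout during the round and includes it in every letter. The $i$th *watcher* of register $j$ is monitor $(i,j+y_i)$.

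When $\gamma$ is loaded into a register, its $i$th watcher, if live, moves to $(C\gamma)_i$.

To make a statement, the agent now names a symbol $\gamma$ as the content of the register. Given the carry, exactly one statement is true of $\gamma$, and it determines a new symbol $\gamma'$. Naming $\gamma$ is enabled exactly when that statement is enabled, and it has the same effect on the game. The $i$th watcher moves from $(C\gamma)_i$ to $(C\gamma')_i$, and it is killed if it is in any other live state.

Lemma 4.3 is unaffected. The honest strategy names the symbols of its copy, except that it names the digit $1$ in order to say $(-1,0)$ at an underflow. It kills no monitor outside bad rounds.

Call a register *reliable* in a round if $\gamma$ is determined by the coordinates of $C\gamma$ whose watchers are live at the start of the round. Until the agent first names a wrong symbol for a register, those watchers hold the encoding of its true content. The first wrong name for a reliable register therefore kills a monitor.

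**A good layout exists.** Let a round start with at least $\kappa b\ell$ live monitors in the array. We claim that some layout has at least $m$ reliable registers.

Choose a layout uniformly at random and fix a register. Its number $X$ of live watchers is a sum of $b$ independent indicators and has mean at least $\kappa b$. By Chebyshev's inequality, $X\ge(\kappa-\eta)b\ge g+\eta b$, except with probability at most $1/(4\eta^2b)$.

Condition on such shifts. The rows of $C$ that belong to live watchers form a uniformly random $X\times g$ matrix. If its kernel is nontrivial, the kernel contains an element of some prime order $\nu$ dividing $n$. There are fewer than $\nu^g$ elements of order $\nu$, and each lies in the kernel with probability $\nu^{-X}$. The kernel is thus nontrivial with probability at most $\sum_\nu\nu^{g-X}\le n2^{-\eta b}$.

By (1), the expected number of reliable registers is at least $(1-\eta)\ell$. This proves the claim.

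**The gap.** Consider such a round in $\mathcal G_0$. With probability at least $\pi=2^{-\ell}/(6J)$, the MDP selects this layout, all active registers are reliable, and the round is bad. A false statement requires a wrong name. By Lemma 4.3, the round then kills a monitor or fails to end.

Lemma 4.4, applied to the array with $u=\kappa b\ell$, gives $r=O(k)$ and $\theta=O(k)$. The expected fraction of accepting monitors in the array is at most $\kappa+\eta$ in $\mathcal G_0$, under every strategy. It is at least $1-\eta$ under the honest strategy in $\mathcal G_\theta$, which also satisfies the trivial monitors. For large $k$,
$$\mathrm{opt}(\mathcal G_\theta)-\mathrm{opt}(\mathcal G_0)\ge\frac{b\ell}k(\varepsilon+2\eta)\ge\varepsilon+\eta\ge\frac\varepsilon{1-\eta}.$$
Lemma 4.5 yields a problem of size $k^{O(b)}$ with sample complexity at least $\lfloor(K/\theta)^2\rfloor$. Since $q\ge n^{g-1}$,
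$$\frac{\log_nK}k\ge\Bigl(1-\varepsilon-6\eta-\frac2b\Bigr)(1-\eta)\Bigl(1-\frac bk\Bigr).$$
The right-hand side exceeds $1-\varepsilon-\xi/2$ if we choose $\eta$ small, then $b$ large, and then $k$ large. As $\theta=O(k)$, the theorem follows. □

## 5 FROM ESTIMATED PROBABILITIES TO NEAR-OPTIMAL STRATEGIES

Let all automata have width at most $n$ and height at most $h$. For $1\le m\le k$, put
$$B=mh|S|\qquad\text{and}\qquad\Lambda=\sum_{i=1}^mn^i\tau_i .$$
Two MDPs are *$\delta$-close* if they differ only in their probabilities, and these satisfy $|T-T'|\le\delta\min(T,T')$ entrywise. Such MDPs have the same transitions of positive probability.

### 5.1 A Weighted Perturbation Bound

General perturbation bounds [3, 14] scale with the size of the whole product. In the next lemma, the factor $n^i$ is multiplied by the tail $\tau_i$. The proof writes the value as a sum of increments, one for each objective, and bounds how much each increment fluctuates along a run.

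**Lemma 5.1.** *Let $\mathcal M$ and $\mathcal M'$ be $\delta$-close, where $\delta B\sum_{i=1}^mn^i\le1/4$. Let $\sigma$ be any optimal finite-memory strategy for $\mathcal M'^{[m]}$. Then its value in $\mathcal M^{[m]}$ is at least its value in $\mathcal M'^{[m]}$ minus $4\delta B\Lambda$.*

*Proof.* The strategy induces two finite Markov chains on the same reachable states, with matrices $P$ for $\mathcal M$ and $P'$ for $\mathcal M'$. They have the same graph, and $|P-P'|\le\delta P$. Let $Z_0,Z_1,\dots$ be the chain with matrix $P$, and let $H$ be the time at which it enters a bottom SCC. Then $\mathbb EH<\infty$. All sums over $t$ below range over $0\le t<H$.

For $0\le i\le m$, let $V_i$ be the optimal value function of $\mathcal M'^{[i]}$, with $V_0=0$. We regard it, by projection, as a function on the states of the chain. Put $D_i=V_i-V_{i-1}$. We need three facts.

- We have $0\le D_i\le w_i$, since a strategy can be extended to one more complete automaton, or can simulate that automaton internally.
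- We have $P'V_i\le V_i$, by the Bellman inequality.
- The payoff is independent of finite prefixes, so $\sigma$ remains optimal from every reachable state. Hence $P'V_m=V_m$. In a bottom SCC, the payoff is almost surely a constant that depends only on the graph, and $V_m$ equals this constant.

The value of $\sigma$ in $\mathcal M^{[m]}$ is therefore $\mathbb EV_m(Z_H)$. Define the finite quantities
$$v_i=\mathbb E\sum_t|D_i(Z_{t+1})-D_i(Z_t)|,\qquad v=\sum_{i=1}^mv_i .$$
The rows of $P-P'$ sum to zero, so $(P-P')D_i(x)=\sum_y(P-P')(x,y)\,(D_i(y)-D_i(x))$. This gives
$$\mathbb E\sum_t|(P-P')D_i(Z_t)|\le\delta v_i . \tag{2}$$
In particular,
$$\mathbb EV_m(Z_H)-V_m(Z_0)=\mathbb E\sum_t(P-P')V_m(Z_t)\ge-\delta v .$$
It remains to prove $v\le4B\Lambda$.

**Drift.** Let $d_i=\mathbb E\sum_t(V_i-P'V_i)(Z_t)$. The function $F=V_m-V_i=\sum_{j>i}D_j$ takes values in $[0,\tau_{i+1}]$ and satisfies $P'F-F=V_i-P'V_i$. By (2),
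$$\tau_{i+1}\ge\mathbb EF(Z_H)-F(Z_0)\ge d_i-\delta\sum_{j>i}v_j .$$
The summands that define $d_i$ and $d_{i-1}$ are nonnegative. The total absolute drift of $D_i$ therefore satisfies
$$e_i:=\mathbb E\sum_t|(PD_i-D_i)(Z_t)|\le d_i+d_{i-1}+\delta v_i\le\tau_{i+1}+\tau_i+2\delta v .$$
Since $w_i+\tau_{i+1}=\tau_i$, we obtain
$$w_i+e_i\le2\tau_i+2\delta v . \tag{3}$$

**Fluctuation.** Divide the times $t<H$ into *phases*, the maximal intervals during which every automaton stays in one SCC. There are at most $m(h-1)+1\le mh$ phases. During a phase, $D_i(Z_t)$ lies in a set $U\subseteq[0,w_i]$ of at most $|S|n^i$ numbers, and $U$ is determined at the start of the phase.

We use a discrete form of Tanaka's formula. For real $x,y,u$, with $\operatorname{sgn}0=0$,
$$|y-x|\cdot\mathbf 1[x=u]\le|y-u|-|x-u|-\operatorname{sgn}(x-u)(y-x).$$
This is an equality if $x=u$, and it follows from convexity otherwise.

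Apply it with $x=D_i(Z_t)$ and $y=D_i(Z_{t+1})$, and sum over the phases, over $u\in U$, and over the times $t$ in the phase. The left-hand side has expectation $v_i$. On the right, the first two terms telescope to at most $w_i$ for each phase and each $u$. The phase containing $t$, its set $U$, and the signs are all determined at time $t$. The last term therefore contributes at most $|S|n^ie_i$ in expectation. With (3),
$$v_i\le|S|n^i(mh\,w_i+e_i)\le2Bn^i(\tau_i+\delta v).$$
Summing over $i$ gives $v\le2B\Lambda+v/2$, as required. □

### 5.2 Learning by Truncation

The learner queries every enabled pair $N_0$ times and forms the MDP $\widehat{\mathcal M}$ of empirical frequencies. It discards objectives $m+1,\dots,k$ and returns any optimal finite-memory strategy for $\widehat{\mathcal M}^{[m]}$. The translation of [10], applied to the known MDP $\widehat{\mathcal M}$, provides such a strategy.

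**Theorem 5.2.** *Let $0<\xi\le\tau_m$ and $\beta\in(0,1)$. If*
$$N_0\ge\frac{768}p\Bigl(\frac{B\Lambda}\xi\Bigr)^2\ln\frac{2|S|^2|A|}\beta,$$
*then the returned strategy is $(\tau_{m+1}+\xi)$-optimal with probability at least $1-\beta$.*

*Proof.* Put $\delta=\xi/(8B\Lambda)$. Then $\delta B\sum_{i=1}^mn^i\le\delta B\Lambda/\tau_m\le1/8$. By the Chernoff bound, the estimate of a positive probability has relative error above $\delta/2$ with probability at most $2\exp(-N_0p\delta^2/12)$. Hence $\mathcal M$ and $\widehat{\mathcal M}$ are $\delta$-close with probability at least $1-\beta$.

Assume that they are, and let $V$ and $\widehat V$ be the optimal values of $\mathcal M^{[m]}$ and $\widehat{\mathcal M}^{[m]}$. By Lemma 5.1, the returned strategy has true value at least $\widehat V-\xi/2$. With the roles of the two MDPs exchanged, the lemma gives $\widehat V\ge V-\xi/2$. Finally, $V\ge\mathrm{opt}(\mathcal M)-\tau_{m+1}$ by Theorem 2.1. □

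### 5.3 Combining the Bounds

*Proof of Theorem 3.1.* We use Theorem 5.2 with $\beta=1/3$.

(1) Take the least $m$ with $\tau_{m+1}\le\varepsilon-1/k$, and take $\xi=1/k$ in Theorem 5.2. Then $\xi\le\tau_m$, $m\le(1-\varepsilon)k+2$, and $\Lambda\le kn^m$. This gives the upper bound. The lower bound is Theorem 4.7.

(2) Use Theorem 5.2 with $\xi=\varepsilon-\tau_{m+1}$, and Theorem 4.6(2) with $\eta=(1-\varepsilon/\tau_m)/3$. The numbers of states and actions in the latter do not depend on $n$.

(3) Here $(1-1/f)f^{-(i-1)}\le w_i\le\tau_i\le f^{-(i-1)}$. For the upper bound, take $\xi=\varepsilon/2$ and the least $m$ with $\tau_{m+1}\le\varepsilon/2$. Then $\tau_m>\xi$, so $f^{m-1}<2/\varepsilon$, and
$$\Lambda/\varepsilon\le mf\max(1,n/f)^m/\varepsilon=O\bigl(m\,\varepsilon^{-\max(1,\log_fn)}\bigr).$$
For the lower bound, Theorem 4.6(1) with $m=1$ gives $\Omega(\varepsilon^{-2})$. With $m=\lfloor\log_f((1-1/f)/(54\varepsilon))\rfloor\le k$, we have $w_m\ge54\varepsilon$, and the same theorem gives $n^{2m}=\Omega(\varepsilon^{-2\log_fn})$.

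For $n=1$ and arbitrary weights, choose $\xi$ and $m$ as in the upper bound of (3), and note that $\Lambda\le k$. □

The upper bound in (1) also covers the sweep over weights by which [10] approximates the Pareto curve. Every sorted weight vector satisfies $\tau_{m+1}\le(k-m)/k$, so the estimates in the proof of (1) hold for all weights. Closeness of $\mathcal M$ and $\widehat{\mathcal M}$ does not depend on the weights. One data set of size $n^{2(1-\varepsilon)k}\,\mathrm{poly}(n,k,z)$ therefore serves all weight vectors simultaneously.

## 6 THE COST OF KEEPING LIGHT OBJECTIVES

It may seem that an objective of small weight can do little harm, so that truncation is only a convenience of the analysis. The following example shows otherwise.

**Theorem 6.1.** *Let $k\ge2$, let $w$ be any weight vector, and let $\eta\in(0,1)$. There are $c,N_1>0$, depending only on $w_k$ and $\eta$, such that the following holds for every $n\ge2$ with $N_1\le cn^{2k}$. There is an MDP with $O(k+\log(1/w_k))$ states and positive probabilities at least $1/4$, together with $k$ deterministic automata of width $n$ and height $2$, for which:*

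1. *some strategy satisfies objectives $1,\dots,k-1$ almost surely; and*
2. *if $N_1\le N_0\le cn^{2k}$, then, with probability at least $2/5$, every strategy that is optimal in $\widehat{\mathcal M}$ for the full weighted sum satisfies each objective with true probability at most $\eta$.*

*Proof.* Start from one copy of the game and the monitors of Theorem 4.6(1), with $\ell=m=k$ and $K=n^k$. We now enable the statement $(-1,-1)$ for the last register. It leads to $s=\lceil\log_2(4/w_k)\rceil$ fair coins. If all show heads, the MDP enters a trap and never halts. Otherwise, a new round begins. Put $\rho=2^{-s}\le w_k/4$, and give the game the negative tilt $-\theta$, where $\theta=3\ln(1/(\eta\rho))$.

Let $c=(10\theta)^{-2}$. We will choose $N_1\ge1$, so $\theta\le K/10$ and all positive probabilities are at least $1/4$. The honest strategy of Lemma 4.3 never uses the new statement, and it proves (1).

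For (2), consider the event that $\widehat{\mathcal M}$ has the correct support, that its trap probability $\hat\rho$ is below $w_k/2$, and that its estimate of the tilted coin gives heads probability at least $1/2$. Only $s+1$ pairs have a random successor. The first two conditions thus hold together with probability at least $19/20$ once $N_0\ge N_1$, for a suitable $N_1=N_1(s)$.

For a fair coin, the third condition would hold with probability at least $1/2$. As in Lemma 4.5, Pinsker's inequality shows that the tilt changes this by at most $\theta\sqrt{N_0}/(4K)\le1/40$. The event therefore has probability at least $2/5$.

On this event, a fresh round of $\widehat{\mathcal M}$ is bad with probability at most $1/2$. Suppose that the agent is about to make a statement and has made no false one so far. If it remains truthful forever, it is trapped with probability at most $\hat\rho(1+\frac12+\frac14+\cdots)<w_k$, and otherwise almost surely satisfies all objectives. A false statement costs at least $w_k$. Every optimal strategy for $\widehat{\mathcal M}$ is thus almost surely truthful. Since the supports agree, it is also truthful in the true MDP.

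There, a round ends in an overflow with probability $x\le e^{-\theta/3}=\eta\rho$, by Lemma 4.2. The truthful strategy halts with probability
$$\frac{x}{x+(1-x)\rho}\le\frac x\rho\le\eta,$$
and every objective requires halting. □

As an illustration, take the weights $(100,10,1)/111$, which correspond to the default setting of [10] for three objectives, and let $\varepsilon=0.2$. For MDPs of bounded size, bounded $1/p$, and automata of bounded height, keeping only the first objective needs $O(n^2)$ samples. Solving the estimated model exactly for all three can need $\Omega(n^6)$. The resulting strategy repeatedly takes a small risk with the heaviest objective in order to save the lightest, and these risks add up.

## 7 RELATED WORK

**Multiple ω-Regular Objectives.** Etessami et al. [7] solved multi-objective model checking for known MDPs. Hahn et al. [10] gave the reward translations that prompted this work, without sample bounds. We are not aware of earlier lower bounds on the sample complexity of this problem in terms of the number of objectives or their weights.

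**Learning a Single Objective.** Without some assumption on the probabilities, ω-regular objectives admit no uniform sample bound in general [1, 17]. Positive results use, for example, the transition graph [8], a minimum transition probability [2, 15], or a recurrence time [13]. Our hard instances have a known graph and $p=1/4$. By Theorem 5.2, each of their objectives alone can be learned from polynomially many samples.

**Multiple Rewards.** Chen and Zhang [4] obtain a logarithmic dependence on the number of reward functions for finite horizons. Wang [16] obtains it for all convex combinations of discounted rewards under a generative model. Theorem 4.7 shows that this behaviour does not extend to automata. Wang's analysis also decomposes optimal values into increments and controls them through one-sided drift bounds, as Lemma 5.1 does. There, the discount factor limits the fluctuation of an increment. Here, it is limited by the number of values that the increment can take.

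**Perturbation and Encoding.** Solan [14] and Chatterjee [3] bound the change of value under relative perturbations in terms of the number of states. Applied to the product, this approach gives sample bounds quadratic in its full size, with no benefit from the weights. Distributing a configuration over small automata goes back to Kozen [11]. Gap-preserving encodings for stochastic optimisation were developed by Condon et al. [5] to prove computational hardness. The use of random linear codes against erasures is due to Elias [6].

## 8 CONCLUSION

No reward translation can make weighted ω-regular RL sample-efficient in the worst case. With equal weights, three-state automata and polynomial-size MDPs force exponentially many samples at every fixed accuracy. In the three regimes of Theorem 3.1, the best exponent is attained by estimating the MDP, discarding the lightest objectives, and applying the translation of [10] to the rest.

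We have not optimised the polynomial dependence on the size of the MDP, and Theorem 3.1(2) does not cover the boundary values $\varepsilon=\tau_m$. Exact lexicographic optimisation, whose value is discontinuous in the transition probabilities, is outside the scope of our results.
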